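# Sharp Limits on the Finite Sample Tail Behavior of Multivariate Location Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuo showed that halfspace depth bounds the finite sample tail performance of a location estimator from below. We prove a converse, and we determine which worst-case performances translation equivariant estimators can attain from $n$ observations in $\mathbf R^d$. At a Baire-generic spherical unimodal density, and at an explicit smooth sub-Gaussian one, the lower tail performance of every such estimator *equals* the essential infimum of its depth count. The guarantee $\lceil n/(d+1)\rceil$ of the halfspace median is therefore optimal.

We then give necessary and sufficient conditions for prescribed worst-case performances to be attained simultaneously over all populations, over the heavy tailed populations, and over the populations with Weibull-type tails of each index $r>0$. The scatter and the heavy tail index are unrestricted. For a single $r<1$ the optimum is $n(d+1)^{r-1}$ when $d+1$ divides $n$. The largest fraction of the optimum that one estimator can secure in all these classes tends, as $n\to\infty$, to $(d+1)/(2d+1)$. Under scale equivariance the limit is $2(d+1)/(5d+1)$.

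*AMS Classification:* Primary 62G35; Secondary 62H12, 52A35.

*Key words and phrases:* Tail behavior, halfspace depth, minimax bound, adaptation, Helly's theorem.

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from $F(x-\theta)$ in $\mathbf R^d$, $d\ge1$, and let $T$ estimate $\theta$. How thin can the tails of $T-\theta$ be made when $n$ is fixed? Throughout, an *estimator* is a Borel, translation equivariant map $T:(\mathbf R^d)^n\to\mathbf R^d$, so we take $\theta=0$. Extending a univariate measure of Jurečková (1981), Zuo (2003) compared $T$ with a single observation $X$ in each direction $u$ through

$$B(T;u,a)=\frac{-\ln P(u'T>a)}{-\ln P(u'X>a)}.$$

We study the *lower tail performance*

$$\beta(T,F)=\liminf_{a\to\infty}\ \inf_{\|u\|=1}B(T;u,a).$$

Zuo proved that $\beta(T,F)\ge m$ whenever the halfspace depth of $T$ is at least $m/n$ at every sample. For the halfspace median this gives the distribution-free guarantee

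$$D=\lceil n/(d+1)\rceil.$$

He also showed that the sample mean has performance $n$ under light tails and $1$ under heavy tails. These results leave open what other estimators can do. Breakdown points near $1/2$ are available in every dimension, and on the line breakdown and tail performance are closely tied (He, Jurečková, Koenker and Portnoy (1990)). One might thus hope to replace $D$ by about $n/2$, at least for spherical populations. One might also hope to combine a good distribution-free guarantee with much better performance under regular tails.

Section 2 shows that the first hope fails. At most spherical unimodal densities, in the sense of Baire category, the depth bound is an equality for all estimators at once.

Section 3 settles the second. It characterizes the worst-case performances that can be attained together over all populations, heavy tailed populations, and Weibull-type populations of every index, with or without scale equivariance.

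Section 4 draws explicit consequences: the trade-off among distribution-free, heavy tailed and light tailed performance, the minimax value for stretched exponential tails, and the cost of not knowing the type of tail. Section 5 discusses related work. The proofs are in the Appendix.

## 2 A converse to the depth bound

For a sample $x=(x_1,\dots,x_n)$ and $y\in\mathbf R^d$, let

$$\operatorname{dep}(y;x)=\min_{\|u\|=1}\#\{i:u'x_i\ge u'y\},$$

which is $n$ times the halfspace depth. The *guaranteed depth* of $T$ is the integer

$$m(T)=\operatorname*{ess\,inf}_x\ \operatorname{dep}(T(x);x),$$

taken with respect to Lebesgue measure.

Let $\mathcal A$ be the class of all distributions giving positive probability to every halfspace, so that the denominator of $B$ is finite. Put $\beta_{\mathcal A}(T)=\inf_{F\in\mathcal A}\beta(T,F)$. Let $\mathcal U$ be the set of densities that are nonincreasing functions of $\|y\|$. It is a complete metric space under the $L_1$ distance.

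**Theorem 2.1** *There is a dense $G_\delta$ set $\mathcal G\subset\mathcal U$ of positive densities such that, for every $F$ with density in $\mathcal G$, every $n$ and every estimator $T$,*

$$\beta(T,F)=m(T)\le D.$$

*The set $\mathcal G$ contains an infinitely differentiable sub-Gaussian density. In particular $\max_T\beta_{\mathcal A}(T)=D$, and the halfspace median attains the maximum.*

**Remark 2.1** (i) The estimator may be designed with full knowledge of $F$. No continuity, monotonicity or scale equivariance is assumed.

(ii) A high breakdown point gives no protection at these densities. Let $d\ge2$ and $n=2k+1\ge3$. With $k$ points at each of $\pm e_1$ and one at $e_2$, the spatial median is $(4k^2-1)^{-1/2}e_2$. It has depth count $1$ at all nearby samples, and it always lies in the convex hull of the data. Its performance is therefore $1$, the same as that of the mean.

(iii) Let $d\ge3$ and let $3$ divide $n$. For three equal clusters near $e_1,e_2,e_3$, the coordinatewise median is near $0$, outside the convex hull. This monotone estimator with maximal breakdown point thus has performance $0$ on $\mathcal G$. □

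The densities in $\mathcal G$ have tails that fall steeply along a sequence of radii. We next consider regular tails as well.

## 3 Attainable tail performance

### 3.1 Classes of populations

Let $\mathcal H$ be Zuo's class of *heavy tailed* distributions, those for which, for some $\gamma>0$,

$$\frac{-\ln P(u'X>a)}{\gamma\ln a}\to1\quad\text{uniformly in }u\text{ as }a\to\infty.$$

For $r>0$, let $\mathcal W_r$ be the class of distributions with *Weibull-type tails of index $r$*. This means that, for some function $\kappa$ on the unit sphere bounded away from $0$ and $\infty$,

$$\frac{-\ln P(u'X>a)}{\kappa(u)a^r}\to1\quad\text{uniformly in }u\text{ as }a\to\infty.$$

No symmetry is required. The class $\mathcal W_r$ contains the elliptical densities proportional to $\exp(-\|Ay\|^r)$ with $A$ nonsingular. Zuo's light tailed distributions lie in the classes with $r\ge1$. Write

$$\beta_{\mathcal H}(T)=\inf_{F\in\mathcal H}\beta(T,F),\qquad \beta_r(T)=\inf_{F\in\mathcal W_r}\beta(T,F).$$

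Since $\mathcal H\subset\mathcal A$, we have $\beta_{\mathcal H}\ge\beta_{\mathcal A}$.

### 3.2 A characterization

Fix integers $1\le m\le h$ and a function $b:(0,\infty)\to[0,\infty)$. We ask whether some estimator satisfies

$$\beta_{\mathcal A}(T)\ge m,\qquad \beta_{\mathcal H}(T)\ge h,\qquad \beta_r(T)\ge b(r)\ \text{ for all }r>0.\tag{1}$$

From now on $f=m-1$ and $g=h-1$. Call $v\in[0,\infty)^n$ *$k$-sparse* if it has at most $k$ nonzero entries. Define

$$\Phi(v)=\begin{cases}0,&\text{if $v$ is $f$-sparse},\\[2pt] \displaystyle\inf_{r:\,b(r)>0}\Big(\frac1{b(r)}\sum_{i=1}^nv_i^r\Big)^{1/r},&\text{otherwise},\end{cases}$$

with $\inf\emptyset=\infty$. A *partition of unity* is a list $v^0,\dots,v^d\in[0,\infty)^n$ with sum $(1,\dots,1)$. Consider two conditions.

**(P)** $\sum_{j=0}^d\Phi(v^j)\ge1$ for every partition of unity.

**(P′)** $\sum_{j=1}^d\Phi(v^j)\ge1$ for every partition of unity in which $v^0$ is $g$-sparse.

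**Theorem 3.1** (i) *An estimator satisfying* (1) *exists if and only if* (P) *holds and*

$$2g<n,\qquad g+df<n,\qquad \sup_r b(r)\le n-g.$$

(ii) *A scale equivariant estimator satisfying* (1) *exists if and only if* (P) *and* (P′) *hold and $2g<n$.*

(iii) *In both parts the conditions remain necessary if the first two requirements in* (1) *are weakened to $\beta_{\mathcal A}(T)>f$ and $\beta_{\mathcal H}(T)>g$. The first requirement may be omitted when $f=0$, and the second when $g=0$.*

**Remark 3.1** (i) By part (iii), nothing is lost by taking $m$ and $h$ to be positive integers.

(ii) The estimators are built from the convex set

$$K(x)=\Big\{y:\operatorname{dep}(y;x)\ge m,\ \ b(r)\,\ell(y)_+^r\le\sum_i\ell(x_i)_+^r\ \text{ for all $r>0$ and all affine }\ell\Big\}.\tag{2}$$

When $h=m$, the centroid of $K(x)$ suffices, and it is affine equivariant. In all cases the estimators constructed have replacement breakdown point at least $h/n$ at every sample.

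(iii) The constraints from $\mathcal H$ and $\mathcal W_r$ already arise from spherical $t$ distributions and from the elliptical densities of Section 3.1. □

## 4 Tail behavior of optimal estimators

### 4.1 The trade-off between depth, heavy tails and light tails

Put

$$c_1(m,h)=n-\max\{h-1,\ d(m-1)\},\qquad c_2(m,h)=n-(h-1)-(d-1)(m-1).$$

**Theorem 4.1** *Let $1\le m\le h$ be integers. An estimator with $\beta_{\mathcal A}\ge m$ and $\beta_{\mathcal H}\ge h$ exists if and only if*

$$2(h-1)<n\quad\text{and}\quad (h-1)+d(m-1)<n.\tag{3}$$

*Assume* (3), *and let $c=c_1(m,h)$. Every such estimator has $\beta_r\le c$ for all $r>0$, and one of them has*

$$\beta_r=c\ \text{ for all }r\ge1,\qquad \beta_r\ge m^{1-r}c^r\ \text{ for all }0<r<1.$$

*The same statements hold among scale equivariant estimators with $c=c_2(m,h)$.*

**Remark 4.1** (i) For $d=1$ both $c_1$ and $c_2$ equal $n-h+1$, the form of upper bound familiar from Jurečková (1981) and He et al. (1990). For $d\ge2$ and $1<m<h$ we have $c_2<c_1$, so scale equivariance has a cost.

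(ii) For $d\ge2$, heavy tailed and distribution-free performance compete. The largest $h$ is $\lfloor(n+1)/2\rfloor$, and choosing it lowers the best $m$ from about $n/(d+1)$ to about $n/(2d)$.

(iii) Take $n=101$ and $d=4$, so that $D=21$. Zuo's bounds place the halfspace median between $21$ and $81$. By Theorem 4.1, every estimator with $\beta_{\mathcal A}=21$ has $\beta_{\mathcal H}=\beta_r=21$ for all $r$. If we settle for $m=13$, then $h=51$ and $c_1=51$ are attainable together, while scale equivariance allows only $c_2=15$. □

### 4.2 Stretched exponential tails and adaptation

Let $\beta_r^*=\sup_T\beta_r(T)$.

**Theorem 4.2** *For $r\ge1$, $\beta_r^*=n$. For $0<r<1$, write $n=k_0+\dots+k_d$ with nonnegative integers that differ by at most one. Then*

$$\beta_r^*=\Big(\sum_{j=0}^dk_j^{1/r}\Big)^r,$$

*and an affine equivariant estimator attains this value. If $d+1$ divides $n$, the value is $n(d+1)^{r-1}$.*

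**Remark 4.2** As $r$ decreases from $1$ to $0$, $\beta^*_r$ passes from the performance $n$ of the mean to the guarantee $D$ of the halfspace median. Hence $D$ cannot be improved even as a common guarantee for the elliptical densities of Section 3.1. □

When the type of tail is unknown, it is natural to compare $T$ with the best estimator for each class separately. Define

$$e(T)=\min\Big\{\frac{\beta_{\mathcal A}(T)}{D},\ \frac{\beta_{\mathcal H}(T)}{\lfloor(n+1)/2\rfloor},\ \inf_{r>0}\frac{\beta_r(T)}{\beta_r^*}\Big\}.$$

**Corollary 4.1** *For every $n$ and $d$,*

$$\max_Te(T)=\max_{m,h}\ \min\Big\{\frac mD,\ \frac h{\lfloor(n+1)/2\rfloor},\ \frac{c_1(m,h)}n\Big\},$$

*where $1\le m\le h$ run over the integers satisfying* (3). *For fixed $d$ this tends to $(d+1)/(2d+1)$ as $n\to\infty$. Among scale equivariant estimators the formula holds with $c_2$ in place of $c_1$, and the limit is $2(d+1)/(5d+1)$.*

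**Remark 4.3** For large $n$, full adaptation is thus impossible, but one estimator obtains more than half of the optimum in every class, whatever the dimension. By comparison, Theorem 4.1 gives $e\le(n-d(D-1))/n$ for the halfspace median, which tends to $1/(d+1)$. For the mean, $e$ tends to $0$. □

## 5 Concluding Remarks

Jurečková (1981) and He et al. (1990) obtained tail bounds for univariate location and regression estimators, and the latter related them to breakdown. Kušnier and Mizera (2001) treated general translation and scale equivariant estimators on the line. Zuo (2003) introduced the directional measure and proved the inequality $\beta\ge m$ used here. His upper bounds, such as $n-m+1$, have the same form in every dimension. We know of no earlier converse to his depth bound, nor of a characterization such as Theorem 3.1. Lopuhaä and Rousseeuw (1991) used a measure based on $P(\|T\|>a)$ and $P(\|X\|>a)$. The proof of Theorem 2.1 gives the upper bound $m(T)$ on $\mathcal G$ for the lower limit of that measure too.

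Several of our tools have precedents.

- The use of Helly's theorem, and of clusters at the vertices of a simplex, comes from the centerpoint theorem (Rado (1946); see Donoho and Gasko (1992)).
- The closest statistical work in method is Chen and Cherapanamjeri (2023). They define an estimator as the centroid of an intersection of directional constraints, show by Helly's theorem that it exists, and prove dimension-dependent lower bounds. Their results are rates for mean estimation in Mahalanobis norm, rather than exact tail exponents.
- The constant in Theorem 4.2 is related to the bound $N^{1/r-1}$ for the distance from an $N$-dimensional $r$-normed space to its Banach envelope (see Peck (1981)).
- The trimming step in the proof of Theorem 4.1 is a discrete form of an inequality of Embrechts, Liu and Wang (2018).
- The exponential moment bound (A.4) follows Jurečková and Zuo.

Sections 3 and 4 concern worst cases over classes in which the elongation of the population and the index $\gamma$ are unrestricted. Smaller classes may allow better values. We make no claim about the cost of computing the estimators.

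## Appendix: Proofs

We use two elementary facts. First, for an integer $k\ge0$,

$$\operatorname{dep}(y;x)>k\iff \ell(y)\le0\text{ for every affine $\ell$ with }\#\{i:\ell(x_i)>0\}\le k.\tag{A.1}$$

Second, as in Zuo (2003), if $T$ has depth count at least $m$ with probability one, then

$$P(u'T>a)\le\binom nmP(u'X>a)^m.\tag{A.2}$$

Since $\sup_uP(u'X>a)\to0$, this gives $\beta(T,F)\ge m$.

**Proof of Theorem 2.1.** For $p\in\mathcal U$, let $Q(R)$ be the mass of $\{\|y\|>R\}$. Let $A_k(t)$ be the average of $p$ over the shell $t<\|y\|<t+1/(2k)$. Both are continuous in $p$, and $p\ge A_k(t)$ almost everywhere on $\{\|y\|\le t\}$. Let $\mathcal O_k$ be the set of $p\in\mathcal U$ for which some $R>k$ satisfies

$$0<Q(R)<1/k,\qquad A_k(R-1/k)>Q(R)^{1/k},\qquad A_k(R+k)>Q(R)^{1+1/k}.\tag{A.3}$$

This set is open. To see that it is dense, approximate a given density by some $p_0\in\mathcal U$ that vanishes outside a centered ball of radius $R>k$ and is bounded away from zero inside it. Mix $p_0$ with weight $\epsilon$ of the uniform density on the ball of radius $R+k+1$. Then $Q(R)$ and $A_k(R+k)$ are positive multiples of $\epsilon$, while $A_k(R-1/k)$ stays bounded away from zero. So (A.3) holds for small $\epsilon$. By Baire's theorem $\mathcal G=\bigcap_k\mathcal O_k$ is a dense $G_\delta$, and by (A.3) its members are positive.

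Fix $p\in\mathcal G$ and $T$, and write $m=m(T)$. Inequality (A.2) gives $\beta(T,F)\ge m$.

For the converse, note that $\operatorname{dep}(T(x);x)=m$ on a set of positive measure. For each $x$ in that set there are a unit vector $u$ and a set $I$ of $n-m$ indices with $u'x_i<u'T(x)$ for $i\in I$. The inequalities are strict, so $u$ and a separating threshold can be taken from countable dense sets. By countable additivity and a translation, we obtain a set $E$ of positive volume and fixed $u$, $I$, $\eta>0$ and $M$ such that, on $E$,

$$u'T(x)>0,\qquad u'x_i<-\eta\ \ (i\in I),\qquad \|x_i\|\le M\ \ (1\le i\le n).$$

Take $k$ large and $R$ as in (A.3), and translate the samples in $E$ by $Ru$. For $i\in I$,

$$\|x_i+Ru\|^2\le R^2-2R\eta+M^2\le(R-1/k)^2.$$

The other $m$ points have norm at most $R+k$, and the translated estimate has $u'T>R$. Hence

$$P(u'T>R)\ge\operatorname{vol}(E)\,Q(R)^{m+n/k},\qquad P(u'X>R)\le Q(R)<1/k.$$

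Thus $B(T;u,R)\le m+n/k+|\ln\operatorname{vol}(E)|/\ln k$. Letting $k\to\infty$ gives $\beta(T,F)\le m$.

Next, place $d+1$ groups of at most $D$ points in small neighborhoods of the vertices of a simplex. Some barycentric coordinate of $T$ is at least $1/(d+1)$, and only one group can have that coordinate so large. Hence $m(T)\le D$. By the centerpoint theorem, every sample has a point of depth count at least $D$. So the halfspace median, taken as the centroid of the deepest points, has $\beta_{\mathcal A}\ge D$ by (A.2).

Finally, let $\omega$ be the density proportional to $\exp\{-1/(1-\|y\|^2)\}$ on the open unit ball, and put

$$p_*(y)=\sum_{j\ge1}w_j2^{-jd}\omega(2^{-j}y),\qquad w_j\propto e^{-j!}.$$

This density is smooth and belongs to $\mathcal U$. For fixed $k$ and $R=2^j$ with $j\to\infty$, we have $-\ln Q(R)=(j+1)!+O(1)$, so $p_*$ is sub-Gaussian. Also

$$-\ln A_k(R-1/k)\le j!+O(2^j),\qquad -\ln A_k(R+k)\le(j+1)!+O(j).$$

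Hence (A.3) holds for large $j$, and $p_*\in\mathcal G$. □

Theorem 3.1 needs two lemmas. The first converts bad samples into bounds on performance.

**Lemma A.1** *Let $C,c_0>0$. Suppose that, along a sequence $a\to\infty$, there are Borel sets $E_a$ of samples with $\operatorname{vol}(E_a)\ge c_0$, on which $\max_i\|x_i\|\le Ca$.*

(a) *Suppose that, on $E_a$, at most $g$ points have norm greater than $C$, and $\|T(x)\|>c_0a$. Then $\beta_{\mathcal H}(T)\le g$.*

(b) *Let $\ell$ be a nonconstant affine function and $\tau>0$. Suppose that, on $E_a$, $\sum_i|\ell(x_i/a)|^r\le\sigma$ and $\ell(T(x)/a)>\tau$. Then $\beta_r(T)\le\sigma/\tau^r$.*

**Proof.** (a) Let $F$ have density proportional to $(1+\|y\|^2)^{-(\gamma+d)/2}$. It belongs to $\mathcal H$ with index $\gamma$. The probability of $E_a$ is at least a constant times $a^{-g(\gamma+d)}$. The same is then true of $P(u'T>c_0a/\sqrt d)$ for one of the $2d$ signed coordinate vectors $u$. Thus $\beta(T,F)\le g(1+d/\gamma)$. Let $\gamma\to\infty$.

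(b) After rescaling $\ell,\tau,\sigma$, we may write $\ell(y)=u'(y-z)$ with $\|u\|=1$. Let the matrix $A_\epsilon$ fix $u$ and multiply its orthogonal complement by $\epsilon$. Let $F_\epsilon$ have density proportional to $\exp(-\|A_\epsilon y\|^r)$. Then $F_\epsilon\in\mathcal W_r$ with $\kappa(w)=\|A_\epsilon^{-1}w\|^{-r}$, so $\kappa(u)=1$. On $E_a$,

$$\sum_i\|A_\epsilon(x_i-az)\|^r\le a^r\sum_i\big(|\ell(x_i/a)|+\epsilon(C+\|z\|)\big)^r\le a^r\sigma_\epsilon,$$

where $\sigma_\epsilon$ does not depend on $a$ or $x$ and tends to $\sigma$ as $\epsilon\to0$. Translating the samples in $E_a$ by $-az$ shows that $P(u'T>\tau a)$ is at least a constant times $\exp(-\sigma_\epsilon a^r)$. Hence $\beta(T,F_\epsilon)\le\sigma_\epsilon/\tau^r$. Let $\epsilon\to0$. □

Write $C_I(x)$ for the convex hull of $\{x_i:i\in I\}$.

**Lemma A.2** *Under* (P), *the set $K(x)$ in* (2) *is a nonempty compact convex subset of the convex hull of the sample. If also $g<n$ and* (P′) *holds, then $K(x)$ meets $C_I(x)$ whenever $|I|=n-g$.*

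**Proof.** The function $\Phi$ is positively homogeneous and nondecreasing in each entry. For affine $\ell$, put $q(\ell)=\Phi(\ell(x_1)_+,\dots,\ell(x_n)_+)$. By (A.1), $K(x)$ is the intersection of the closed convex sets $\{\ell\le q(\ell)\}$ over all $\ell$ with $q(\ell)<\infty$. These include all closed halfspaces containing the sample, and finitely many of those have bounded intersection. Helly's theorem therefore applies.

If $K(x)$ is empty, some system $\ell_j(y)\le q_j$, $0\le j\le d$, with $q_j=q(\ell_j)$, has no solution. By Farkas' lemma, a nonnegative combination of the functions $\ell_j-q_j$ is a positive constant. Since $q_j\ge0$, we can normalize its coefficients $\alpha_j$ so that

$$\sum_j\alpha_j\ell_j\equiv1,\qquad \sum_j\alpha_jq_j<1.$$

Put $w_i^j=\alpha_j\ell_j(x_i)_+$. Then $\sum_jw_i^j\ge1$, so $v_i^j=w_i^j/\sum_kw_i^k$ defines a partition of unity with $v^j\le w^j$. It follows that $\sum_j\Phi(v^j)\le\sum_j\alpha_jq_j<1$, contrary to (P).

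Now suppose $K(x)$ misses $C_I(x)$. By Helly's theorem and the first part, $C_I(x)$ misses the intersection of some $d$ sets $\{\ell_j\le q_j\}$, $1\le j\le d$. Choose an affine $\ell_0$ that is nonpositive on $C_I(x)$ and positive on that intersection. Repeat the preceding argument with $q_0=0$. It gives a partition of unity in which $v^0$ vanishes on $I$ and $\sum_{j\ge1}\Phi(v^j)<1$, contrary to (P′). □

**Proof of Theorem 3.1: necessity.** Assume $\beta_{\mathcal A}(T)>f$, $\beta_{\mathcal H}(T)>g$, and $\beta_r(T)\ge b(r)$ for all $r$. Theorem 2.1 gives $\operatorname{dep}(T(x);x)>f$ for almost every $x$.

*Step 1: $2g<n$ and $b\le n-g$.* Let $Y_1,\dots,Y_n$ be independent and uniform on the unit ball. For an index set $J$, evaluate $T$ at the points $Y_i+ae_1\mathbf I(i\in J)$. If $|J|\le g$, Lemma A.1(a) shows that $T/a\to0$ in probability. By translation equivariance, $T/a\to e_1$ in probability if $|J|\ge n-g$. No $J$ can satisfy both size conditions, so $2g<n$.

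Take $|J|=n-g$ and apply Lemma A.1(b) with $\ell(y)=e_1'y$, any $\tau\in(0,1)$ and any $\sigma>n-g$. This gives $\beta_r(T)\le n-g$.

*Step 2: a family of samples.* For $s\ge1$, consider the simplex with vertices $z_0=-s\mathbf 1$ and $z_j=e_j$, $1\le j\le d$, where $\mathbf 1=e_1+\dots+e_d$. Its barycentric coordinates are

$$\lambda^s_0(y)=\frac{1-\mathbf 1'y}{1+ds},\qquad \lambda_j^s(y)=e_j'y+s\lambda_0^s(y).$$

They sum to $1$, and their gradients have norm at most $2$. Given a partition of unity and $\eta>0$, let

$$G_s=\Big\{x:\ \Big\|x_i-\sum_jv_i^jz_j\Big\|\le\eta\ \text{ for all }i\Big\}.$$

The volume of $G_s$ does not depend on $s$, and $|\lambda_j^s(x_i)-v_i^j|\le2\eta$ on $G_s$.

*Step 3: condition* (P). Suppose a partition of unity violates (P). Choose $\tau_j>\Phi(v^j)$ with $\sum_j\tau_j<1$. Call $j$ sparse if $v^j$ is $f$-sparse. We can choose $\eta>0$, and an index $r_j$ for each nonsparse $j$, so that $2\eta<\min_j\tau_j$ and

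$$\sigma_j:=\sum_i(v_i^j+2\eta)^{r_j}<b(r_j)\,\tau_j^{r_j}.$$

For $a\ge1$ and $x\in aG_1$, some $j$ has $\lambda_j^1(T(x)/a)>\tau_j$. For sparse $j$ this happens only on a null set, by (A.1). Hence, for one nonsparse $j$ and a sequence $a\to\infty$, it happens on a subset of $aG_1$ of volume at least $\operatorname{vol}(G_1)/(d+1)$. Lemma A.1(b) gives $\beta_{r_j}(T)\le\sigma_j/\tau_j^{r_j}<b(r_j)$, a contradiction.

*Step 4: condition* (P′). Let $T$ be scale equivariant, and suppose a partition of unity violates (P′). Choose $\tau_j$, $r_j$ and $\eta$ as in Step 3, now for $1\le j\le d$ only, and put $\tau_0=1-\sum_{j\ge1}\tau_j>0$. We claim that, for each $s\ge1$ and $j\ge1$,

$$\lambda_j^s(T(x))\le\tau_j\quad\text{for almost every }x\in G_s.$$

For sparse $j$ this follows from (A.1). For nonsparse $j$, suppose it fails on a set $E$ of positive volume. By scale equivariance, Lemma A.1(b) applies to $E_a=aE$ and $\ell=\lambda^s_j$, with $s$ fixed. It gives $\beta_{r_j}(T)<b(r_j)$, which proves the claim.

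Consequently $\lambda_0^s(T(x))\ge\tau_0$ almost everywhere on $G_s$, and so $\|T(x)\|>\tau_0s/2$ there for large $s$. All points of a sample in $G_s$ have norm $O(s)$. The at least $n-g$ points with $v_i^0=0$ have norm at most $1+\eta$. Lemma A.1(a), with $a=s$, now gives $\beta_{\mathcal H}(T)\le g$, a contradiction.

*Step 5: $g+df<n$.* Otherwise there is a partition of unity by indicator vectors in which $v^0$ is $g$-sparse and all other $v^j$ are $f$-sparse. Step 4 used scale equivariance only for nonsparse $j\ge1$, so it yields a contradiction for any $T$.

*Step 6: the omissions in part* (iii). Step 1 does not use $\beta_{\mathcal A}$, and Step 3 does not use $\beta_{\mathcal H}$. Let $f=0$. Then $g+df<n$ follows from $2g<n$. If $b\equiv0$, both (P) and (P′) are trivial. Otherwise a sparse $v^j$ is zero, and it can be treated as nonsparse in Steps 3 and 4, using any $r_j$ with $b(r_j)>0$. Thus $\beta_{\mathcal A}$ is not needed. If also $g=0$, all the conditions follow from (P); for $b\le n$, take $v^0=(1,\dots,1)$. □

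**Proof of Theorem 3.1: sufficiency.** Let $\Delta$ be the diameter of the sample. Let $\delta$ be the smallest diameter of $n-g$ of its points, and $I$ the first index set attaining $\delta$ in a fixed ordering. Let $K_0(x)=\{y:\operatorname{dep}(y;x)\ge m\}$. Write $\operatorname{cen}$ for the centroid of a compact convex set within its affine hull.

For part (ii), define

$$T(x)=\operatorname{cen}\big(K(x)\cap C_I(x)\big).$$

For part (i), define

$$T(x)=\begin{cases}\operatorname{cen}K(x),&\text{if }\Delta\le\delta\ln(e+\delta),\\ \operatorname{cen}\big(K_0(x)\cap C_I(x)\big),&\text{otherwise}.\end{cases}$$

The sets are nonempty by Lemma A.2. For the last one, apply the lemma with $b\equiv0$; then (P) and (P′) hold because $(d+1)f\le g+df<n$.

For fixed $I$, each of these set-valued maps has a closed graph and is locally bounded, so it is Borel for the Hausdorff metric. The centroid is continuous on convex sets of any fixed dimension. Hence both maps $T$ are Borel. Both are translation equivariant, and the one for part (ii) is scale equivariant.

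*The class $\mathcal A$.* The depth count of $T$ is always at least $m$, so $\beta_{\mathcal A}(T)\ge m$ by (A.2).

*The class $\mathcal H$.* Suppose that $n-g$ points have norm at most $\rho$. Then $\delta\le2\rho$, and one of these points has its index in $I$, since $2g<n$. In every case

$$\|T(x)\|\le\rho+2\rho\ln(e+2\rho).$$

This also proves the breakdown claim in Remark 3.1. For $F\in\mathcal H$ with index $\gamma$, a union bound over the signed coordinate directions gives $P(\|X\|>t)\le t^{-\gamma+o(1)}$. Thus, for $0<\epsilon<1$ and large $a$,

$$P(\|T\|>a)\le\binom nhP(\|X\|>a^{1-\epsilon})^h\le a^{-h\gamma(1-\epsilon)+o(1)}.$$

It follows that $\beta(T,F)\ge h$.

*The class $\mathcal W_r$.* Let $F\in\mathcal W_r$ and $0<\epsilon<1$. The expectation of $\exp\{(1-\epsilon)\kappa(u)(u'X)_+^r\}$ is bounded uniformly in $u$. By Markov's inequality,

$$P\Big(\sum_i(u'X_i)_+^r\ge t\Big)\le C_\epsilon\exp\{-(1-\epsilon)\kappa(u)t\}.\tag{A.4}$$

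Suppose $u'T(x)>a$. If $T(x)\in K(x)$, then $\sum_i(u'x_i)_+^r\ge b(r)a^r$. Otherwise $T(x)\in C_I(x)$ and $\Delta>\delta\ln(e+\delta)$, and there are two possibilities.

- If $\delta\le\epsilon a$, then $u'x_i>(1-\epsilon)a$ for all $i\in I$. The sum is then at least $(n-g)(1-\epsilon)^ra^r\ge b(r)(1-\epsilon)^ra^r$.
- If $\delta>\epsilon a$, some observation has norm greater than $\frac12\epsilon a\ln(\epsilon a)$. For each fixed $M$, this has probability less than $\exp(-Ma^r)$ once $a$ is large.

By (A.4), $\beta(T,F)\ge(1-\epsilon)^{1+r}b(r)$. Let $\epsilon\to0$.

When $h=m$, (A.2) and (A.4) alone show that the affine equivariant estimator $\operatorname{cen}K(x)$ satisfies (1). □

**Proof of Theorem 4.1.** Theorem 3.1 shows that (3) is necessary. For the upper bounds, let $b$ vanish except at one index $r$. Apply (P) to indicator vectors of sets of sizes $n-df,f,\dots,f$. This gives $b(r)\le n-df$, which together with $b(r)\le n-g$ is $b(r)\le c_1$. Apply (P′) to indicator vectors of one set of size $g$, then $d-1$ sets of size $f$, and the remaining set. This gives $b(r)\le c_2$.

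Conversely, (3) and $f\le g$ imply $m\le c_2\le c_1$. Let $c$ be either value. Put $b(r)=c$ for $r\ge1$ and $b(r)=m^{1-r}c^r$ for $r<1$, so that $\sup b\le n-g$. For $v\ge0$ with ordered entries $v_{[1]}\ge\dots\ge v_{[n]}$, define the trimmed mean

$$L(v)=\frac{v_{[m]}+\dots+v_{[c]}}{c-f}.$$

We show that $\Phi\ge L$. If $v$ is $f$-sparse, both vanish. Otherwise let $w_i=\min(v_{[i]},v_{[m]})$ for $i\le c$, and let $W=\sum_iw_i$. Then $W\ge cL(v)$ and $W\ge mv_{[m]}>0$. For $r\ge1$, Jensen's inequality gives $\sum_iv_i^r\ge\sum_iw_i^r\ge cL(v)^r$. For $r<1$,

$$\sum_iv_i^r\ge\sum_iw_i^r\ge v_{[m]}^{r-1}W\ge m^{1-r}W^r\ge m^{1-r}c^rL(v)^r.$$

Hence $\Phi(v)\ge L(v)$.

Given a partition of unity, delete the indices of the $f$ largest entries of each $v^j$. Since $c\le n-df$, at least $c-f$ indices remain. Fix $c-f$ of them. The average of $v^j$ over these indices is at most $L(v^j)$, and the averages sum to $1$. This proves (P).

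If $c=c_2$ and $v^0$ is $g$-sparse, delete instead the support of $v^0$ and the indices of the $f$ largest entries of each other $v^j$. At least $n-g-df=c-f$ indices remain, and the same argument proves (P′). Theorem 3.1 completes the proof. □

**Proof of Theorem 4.2.** Take $m=h=1$ and let $b$ vanish except at $r$. By Theorem 3.1, including part (iii), the value $b(r)$ is attainable if and only if (P) holds. In that case the affine equivariant estimator $\operatorname{cen}K(x)$ attains it. Therefore

$$(\beta_r^*)^{1/r}=\min\sum_{j=0}^d\Big(\sum_i(v_i^j)^r\Big)^{1/r},$$

the minimum being over partitions of unity.

For $r\ge1$ the minimum is $n^{1/r}$, by Minkowski's inequality. For $r<1$ the objective is concave, so it is minimized at a vertex of the polytope of partitions of unity. The vertices are the partitions by indicator vectors. At such a vertex the objective is $\sum_jk_j^{1/r}$, where the $k_j$ are the sizes of the sets. By convexity of $k^{1/r}$, this is least when the sizes differ by at most one. □

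**Proof of Corollary 4.1.** Let $c$ denote $c_1$, or $c_2$ in the scale equivariant case. If $e(T)>0$, take $m=\lceil\beta_{\mathcal A}(T)\rceil$ and $h=\lceil\beta_{\mathcal H}(T)\rceil$. These are finite and satisfy (3), by Theorem 3.1(iii). The first paragraph of the proof of Theorem 4.1 then gives $\beta_1(T)\le c$. This proves the upper bound.

For $r<1$, Theorem 4.2 and $k_j\le D$ give $\beta_r^*\le D^{1-r}n^r$. The estimator of Theorem 4.1 therefore has

$$\beta_r/\beta_r^*\ge(m/D)^{1-r}(c/n)^r\ge\min\{m/D,\ c/n\}.$$

For $r\ge1$ the ratio is $c/n$. This proves the formula.

Suppose the three ratios in the formula are at least $t$. Then $m\ge tn/(d+1)$, $h\ge tn/2$ and $c\ge tn$. For $c=c_1$ and $c=c_2$ respectively, it follows that

$$t\le1-\frac{d\,t}{d+1}+\frac dn,\qquad t\le1-\frac t2-\frac{(d-1)t}{d+1}+\frac dn.$$

So the upper limits are at most $t_1=(d+1)/(2d+1)$ and $t_2=2(d+1)/(5d+1)$.

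For $t=t_1$ or $t=t_2$, choose $f=\lfloor tn/(d+1)\rfloor$ and $g=\lfloor tn/2\rfloor$. Then $f\le g<n/2$. Since $t_2\le t_1$, also $g+df\le n(3d+1)/(4d+2)<n$. Thus (3) holds, and with the corresponding $c$ all three ratios tend to $t$. □

## References

[1] Chen, Z., and Cherapanamjeri, Y. (2023). Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

[2] Donoho, D. L., and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** 1803–1827.

[3] Embrechts, P., Liu, H., and Wang, R. (2018). Quantile-based risk sharing. *Oper. Res.* **66** 936–949.

[4] He, X., Jurečková, J., Koenker, R., and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* **58** 1195–1214.

[5] Jurečková, J. (1981). Tail-behavior of location estimators. *Ann. Statist.* **9** 578–585.

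[6] Kušnier, J., and Mizera, I. (2001). Tail behavior and breakdown properties of equivariant estimators of location. *Ann. Inst. Statist. Math.* **53** 244–261.

[7] Lopuhaä, H. P., and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* **19** 229–248.

[8] Peck, N. T. (1981). Banach–Mazur distances and projections on $p$-convex spaces. *Math. Z.* **177** 131–142.

[9] Rado, R. (1946). A theorem on general measure. *J. London Math. Soc.* **21** 291–300.

[10] Zuo, Y. (2003). Finite sample tail behavior of multivariate location estimators. *J. Multivariate Anal.* **85** 91–105. (We follow the manuscript version of April 2000.)
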